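# A Secant Method of Optimal Order for Optimization Problems with Distributed Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the best order of convergence obtainable per evaluation of functions and gradients in semi-infinite programming. Suppose that the data have Lipschitz Hessians, and that an exact penalty function grows at least quadratically at the solution and at least linearly away from a subspace of dimension $d$. Let $\sigma_d$ be the positive root of $\sigma^{d+1}-\sigma^d-\frac12=0$. We give a secant method, based on global minimization of quadratic models over a ball, whose R-order is at least $\sigma_d$ whatever the numbers of variables and constraints. A step length test attaches it to a globally convergent method, with no knowledge of $d$ or of any problem constant. For $n$ variables and $1\le d\le n-1$, no deterministic method has a higher order, even on convex problems that depend smoothly on a scalar constraint index.

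**Key Words:** Semi-infinite programming, secant methods, optimal order, algorithm stabilization

## 1. Introduction

Engineering specifications must often hold over a whole range of times, frequencies or tolerances, and every trial design requires an expensive simulation. This was the motivation of Polak and Mayne [1], who treated the cost of quadratic subproblems as negligible beside that of evaluations. For the finitely constrained problems which approximate such a design problem, they stabilized a secant method by a rate of convergence test. Their method uses two gradient evaluations per iteration. Its order per iteration is $\tau_n$, the positive root of $\tau^{n+1}-\tau^n-1=0$. Their analysis assumes independent active gradients and strict complementarity, and its constants depend on the particular discretization. It does not say how fast the underlying distributed problem can be solved.

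Fast methods for distributed constraints usually rely on a local reduction to finitely many constraints [2,3], which requires nondegenerate maximizers in the constraint index. Without such a reduction, Polak, Mayne and Higgins [4] obtained order $3/2$ for convex semi-infinite minimax problems. Anitescu [5] obtained the same order for degenerate finite programs with quadratic growth. Both use exact Hessians and a quadratic model of each constraint. Optimal orders have been studied for equations, by Brent, Winograd and Wolfe [6] in one variable and by Jankowska [7] for suitably placed points in several. Recent results on the order of BFGS and its variants [8,9] concern unconstrained problems. We know of no earlier determination of the optimal order for distributed constraints.

In this paper we show that, for deterministic methods and data with Lipschitz Hessians, the optimal order per evaluation is the positive root $\sigma_d$ of

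$$\sigma^d(\sigma-1)=\tfrac12 . \tag{1.1}$$

Here $d$ counts the directions in which the solution is determined only to second order (Assumption 2 below), and optimality is proved for $1\le d\le n-1$. Under the hypotheses of [1], $d$ is $n$ minus the number of active constraints. We have $\sigma_1\approx1.366$, $\sigma_2\approx1.297$, and $\ln\sigma_d\sim(\ln d)/d$. Our method needs no strict complementarity, no independence of gradients or of steps, and no differentiability in the index. A continuum of constraints may be active. The lower bound also applies to any estimate for finite problems that is uniform in the number of constraints. A variant of it shows that the order $3/2$ of [4] is the best possible with second derivatives.

Several ingredients are borrowed. The subproblem follows [4,5], and the crossover test follows [1]. Least squares fits to several secant equations appear in [10,11], and determinants are used to control least squares errors in [12]. Perturbations which vanish at all earlier evaluation points go back to [6]. The new steps are a determinant estimate which detects $d$ automatically, and a family of problems in which nearly active constraints conceal the solution.

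## 2. Components of the Method

Consider the problem

$$\min\{f(x)\mid g(x,t)\le0,\ t\in T\}, \tag{2.1}$$

where $x\in\mathbb R^n$ and $T$ is a compact metric space, possibly finite. Let $\mathcal F$ consist of $f$ and all the functions $g(\cdot,t)$. One *evaluation* at $x$ returns $\phi(x)$ and $\nabla\phi(x)$ for every $\phi\in\mathcal F$. With $a_+=\max\{a,0\}$, let

$$\psi(x)=\max_{t\in T}g(x,t),\qquad \Phi_c(x)=f(x)+c\,\psi(x)_+ .$$

Norms are Euclidean, and $B(x,r)$ is a closed ball. The next assumption holds throughout.

**Assumption 1:** The functions in $\mathcal F$ are twice continuously differentiable. The function $g$ and its first two derivatives in $x$ are continuous in $(x,t)$. On each bounded set, the Hessians $\nabla^2\phi$, $\phi\in\mathcal F$, have a common Lipschitz constant. □

The second assumption concerns a particular point $\hat x$.

**Assumption 2:** The point $\hat x$ is feasible, and there are a subspace $U$ of dimension $d$ and constants $\alpha,\hat c>0$, $\hat\rho\in(0,1]$ such that

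$$\Phi_{\hat c}(x)-f(\hat x)\ge\alpha\big(\|x-\hat x\|^2+\operatorname{dist}(x-\hat x,U)\big),\qquad x\in B(\hat x,\hat\rho). \tag{2.2}$$

□

This asks no more than quadratic growth and an error bound, as we now show.

**Proposition 2.1:** Let $X$ be the feasible set and $\hat x\in X$. Suppose that, near $\hat x$, we have $f(x)\ge f(\hat x)+\alpha'\|x-\hat x\|^2$ on $X$, with $\alpha'>0$, and $\operatorname{dist}(x,X)\le K\psi(x)_+$. Then Assumption 2 holds with $U=\mathbb R^n$. If also

$$\nabla f(\hat x)+\sum_{i=1}^m\eta_i\nabla_xg(\hat x,t_i)=0,\qquad \eta_i>0,\quad g(\hat x,t_i)=0,$$

then it holds with $U$ the orthogonal complement of the vectors $\nabla_xg(\hat x,t_i)$.

**Proof:** Write $h=x-\hat x$, and let $L$ be a Lipschitz constant of $f(x)-\alpha'\|h\|^2$ near $\hat x$. Compare $x$ with a nearest feasible point. With $\hat c=LK+1$, this gives

$$\Delta:=\Phi_{\hat c}(x)-f(\hat x)\ge\alpha'\|h\|^2+\psi(x)_+,$$

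which proves the first claim.

Put $b_i=\langle\nabla_xg(\hat x,t_i),h\rangle$. By Taylor's theorem, there is a constant $C$ such that $b_i\le C\Delta$ and $\sum_i\eta_ib_i=-\langle\nabla f(\hat x),h\rangle\ge-C\Delta$. Since every $\eta_i$ is positive, $|b_i|=O(\Delta)$ for all $i$. Hence $\operatorname{dist}(h,U)=O(\Delta)$. □

The error bound follows from the Mangasarian–Fromovitz condition [13]. In particular, the hypotheses of [1] imply Assumption 2, with $d$ equal to $n$ minus the number of active constraints.

We now state the local method. The coordinate vectors are denoted by $e^i$.

**Algorithm 2.1** (Least Squares Secant Method)

**Data:** $x_0\in\mathbb R^n$, $\rho>0$, $c>0$.

**Step 0:** Evaluate at $x_0$ and at $x_0+\rho e^i$, $i=1,\dots,n$. Set

$$s_{-i}=\rho e^i,\qquad \omega_{-i}=\rho^2,\qquad y_{-i}(\phi)=\nabla\phi(x_0+\rho e^i)-\nabla\phi(x_0).$$

Set $k=0$.

**Step 1:** For each $\phi\in\mathcal F$, let $H_k(\phi)$ be the symmetric matrix $H$ which minimizes

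$$\sum_{j=-n}^{k-1}\|Hs_j-y_j(\phi)\|^2/\omega_j^2 . \tag{2.3}$$

Terms with $s_j=0$ are omitted, here and below. Define

$$m_k(\phi;s)=\phi(x_k)+\langle\nabla\phi(x_k),s\rangle+\tfrac12\langle s,H_k(\phi)s\rangle .$$

**Step 2:** Let $s_k$ be a global minimizer, over $\|s\|\le\rho$, of

$$\Psi_k(s)=m_k(f;s)+c\max_{t\in T}m_k(g(\cdot,t);s)_+ . \tag{2.4}$$

**Step 3:** Evaluate at $x_{k+1}=x_k+s_k$. Set

$$y_k(\phi)=\nabla\phi(x_{k+1})-\nabla\phi(x_k),\qquad \omega_k=(k+1)\|s_k\|^2 .$$

Increase $k$ by one and return to Step 1. □

If all functions in $\mathcal F$ are convex, (2.3) may instead be minimized over positive semidefinite matrices. Then (2.4) is convex, and all proofs below are unchanged.

The accuracy of the fit depends on the direction. To measure it, define

$$G_k=\sum_{j=-n}^{k-1}\frac{s_js_j^T}{\omega_j^2},\qquad |h|_k=\langle h,G_k^{-1}h\rangle^{1/2}.$$

Since $G_k\succeq G_0=\rho^{-2}I$, we have $|h|_k\le\rho\|h\|$.

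**Lemma 2.1:** Suppose that, for each term $j$ of (2.3), the segment over which $y_j$ was measured lies in $B(x^*,2\|s_j\|)$. Let $M$ be a Lipschitz constant of the Hessians on a convex set containing $x^*$ and these segments. Then $E=H_k(\phi)-\nabla^2\phi(x^*)$ satisfies

$$\|Eh\|\le\bar M|h|_k\quad\text{for all }h,\qquad\text{where }\bar M=4M\sqrt n .$$

**Proof:** Let $A$ and $Y$ have columns $s_j/\omega_j$ and $y_j(\phi)/\omega_j$. In the Frobenius norm, $H_k(\phi)A$ is the projection of $Y$ onto a closed convex set containing $\nabla^2\phi(x^*)A$. Hence

$$\|EA\|_F\le\|Y-\nabla^2\phi(x^*)A\|_F .$$

Column $j$ on the right has norm at most $2M\|s_j\|^2/\omega_j$. This is $2M$ for $j<0$ and $2M/(j+1)$ for $j\ge0$. Thus $\|EA\|_F\le2M\sqrt{n+2}\le\bar M$.

Since $G_k=AA^T$, we have $Eh=(EA)(A^TG_k^{-1}h)$ and $\|A^TG_k^{-1}h\|=|h|_k$. □

**Theorem 2.1:** Suppose that Assumption 2 holds, and let $M>0$ be a Lipschitz constant of the Hessians on $B(\hat x,\hat\rho)$. Let $c\ge\hat c$ and $\Lambda=(1+c)\bar M/\alpha$, and suppose that

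$$\rho\le\min\{\hat\rho/2,\ 1/(400\Lambda)\}. \tag{2.5}$$

Write $\varepsilon_k=\|x_k-\hat x\|$ for the errors of Algorithm 2.1. If $\varepsilon_0\le\rho$, then for all $k\ge0$,

$$\varepsilon_{k+1}\le\varepsilon_k/10,\qquad \varepsilon_k\le\rho\,(\varepsilon_0/\rho)^{\kappa\sigma_d^k}, \tag{2.6}$$

where $\kappa\in(0,1)$ depends only on $d$.

**Proof:** Define $\delta_k\ge0$ by $\alpha\delta_k^2=\Phi_c(x_k)-f(\hat x)$. As long as $x_k\in B(\hat x,\hat\rho)$, (2.2) gives

$$\delta_k^2\ge\varepsilon_k^2+\operatorname{dist}(x_k-\hat x,U). \tag{2.7}$$

*(a) Contraction.* We show by induction that

$$\varepsilon_{k+1}\le\delta_{k+1}\le\varepsilon_k/10,\qquad\text{and hence}\qquad 0.9\,\varepsilon_k\le\|s_k\|\le1.1\,\varepsilon_k . \tag{2.8}$$

Suppose that this holds for all earlier indices. Then $\varepsilon_k\le\rho$, so $x_{k+1}\in B(\hat x,\hat\rho)$, and Lemma 2.1 applies with $x^*=\hat x$. For $\|s\|\le\rho$, Taylor's theorem gives

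$$|\phi(x_k+s)-m_k(\phi;s)|\le\tfrac12|\langle s,Es\rangle|+\tfrac12M(\varepsilon_k+\|s\|)\|s\|^2 . \tag{2.9}$$

Let $\mathcal E(s)$ be the supremum of the left side over $\phi\in\mathcal F$. Since $\|E\|\le\bar M\rho$, we have $\mathcal E(s)\le\bar M\rho\|s\|^2$. Also,

$$|\Phi_c(x_k+s)-\Psi_k(s)|\le(1+c)\,\mathcal E(s).$$

The step $\hat s=\hat x-x_k$ is admissible in (2.4). Therefore

$$\alpha\delta_{k+1}^2\le(1+c)\big(\mathcal E(s_k)+\mathcal E(\hat s)\big). \tag{2.10}$$

Using $\|s_k\|\le\varepsilon_k+\delta_{k+1}$, we obtain

$$\delta_{k+1}^2\le\Lambda\rho(\|s_k\|^2+\varepsilon_k^2)\le(3\varepsilon_k^2+2\delta_{k+1}^2)/400,$$

which proves (2.8).

If $\varepsilon_k=0$, then (2.6) is trivial from index $k$ on. We therefore consider only indices with $\varepsilon_k>0$, and put $u_k=\varepsilon_k/\rho\le1$.

*(b) A large error increases the determinant.* Write $\hat s=s_k-h$, where $\|h\|\le\delta_{k+1}\le\varepsilon_k/10$. Because $E$ is symmetric,

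$$|\langle\hat s,E\hat s\rangle|\le(\|s_k\|+2\|h\|)\|Es_k\|+\|E\|\|h\|^2\le1.3\,\bar M\varepsilon_k|s_k|_k+\bar M\rho\,\delta_{k+1}^2 .$$

Similarly, $|\langle s_k,Es_k\rangle|\le1.1\,\bar M\varepsilon_k|s_k|_k$. The cubic terms of (2.9) for $s_k$ and $\hat s$ total at most $2.3M\varepsilon_k^3\le0.6\bar M\varepsilon_k^3$. Thus (2.10) yields

$$\delta_{k+1}^2\le\Lambda\big(1.2\,\varepsilon_k|s_k|_k+0.6\,\varepsilon_k^3\big)+\delta_{k+1}^2/800 .$$

Set

$$Q_k=\Big(\frac{\det G_{k+1}}{\det G_k}\Big)^{1/2}=\Big(1+\frac{|s_k|_k^2}{\omega_k^2}\Big)^{1/2}.$$

Then $Q_k\ge1$ and $|s_k|_k\le\omega_kQ_k\le1.21(k+1)\varepsilon_k^2Q_k$. Consequently

$$(\delta_{k+1}/\rho)^2\le3\Lambda\rho\,(k+1)\,u_k^3\,Q_k . \tag{2.11}$$

*(c) The determinant cannot grow too fast.* Let $k\ge1$, and write

$$W_k=\rho^2G_k=I+\sum_{j=0}^{k-1}b_jb_j^T,\qquad b_j=\rho s_j/\omega_j .$$

Then $\prod_{j<k}Q_j=(\det W_k)^{1/2}$. By Fischer's inequality, $\det W_k$ is at most the product of the determinants of its compressions to $U$ and to $U^\perp$. We bound these in turn.

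By (2.8), $\|b_j\|\le1/(0.9u_j)$ and $u_{j+1}\le u_j/10$. Summing a geometric series gives $\|W_{j+1}\|\le2.25/u_j^2$. For $1\le i\le k$, the matrix $W_k-W_{k-i+1}$ has rank at most $i-1$. Hence the $i$th largest eigenvalue of $W_k$ is at most $2.25/u_{k-i}^2$. For $i>k$ it equals one. By interlacing, the compression to $U$ has determinant at most

$$2.25^k\prod_{j=(k-d)_+}^{k-1}u_j^{-2}.$$

Let $P$ be the orthogonal projector onto $U^\perp$. The compression to $U^\perp$ has determinant at most $\prod_{j<k}(1+\|Pb_j\|^2)$. The factor with $j=0$ is at most $2.25/u_0^2$. For $j\ge1$, (2.7) and (2.8) give

$$\|Ps_j\|\le\delta_j^2+\delta_{j+1}^2\le1.01\,\delta_j^2,\qquad \omega_j\ge1.62\,\varepsilon_j^2 .$$

Since $\rho\le1$ and $\delta_j\ge\varepsilon_j$, the $j$th factor is at most $2(\delta_j/\varepsilon_j)^4$. Altogether,

$$\prod_{j=0}^{k-1}Q_j\le\frac{2.25^k\,\Gamma_k}{u_0}\prod_{j=(k-d)_+}^{k-1}u_j^{-1},\qquad \Gamma_k=\prod_{j=1}^{k-1}\Big(\frac{\delta_j}{\varepsilon_j}\Big)^2 . \tag{2.12}$$

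*(d) The rate.* Multiply (2.11) over the indices $0,\dots,k-1$. The left side is at least $\Gamma_k\prod_{j=1}^ku_j^2$. On substituting (2.12), the factor $\Gamma_k$ cancels. Since $6.75\Lambda\rho\le1$, we obtain

$$u_k^2\le k!\;u_0\prod_{j=0}^{k-d-1}u_j .$$

With $a_j=-\ln u_j\ge0$, this reads

$$2a_k\ge a_0+\sum_{j=0}^{k-d-1}a_j-\ln k!\,. \tag{2.13}$$

Write $\sigma=\sigma_d$. Choose $k_0>d$ such that $(k-d)(k-d-1)/2\ge2k+\ln k!$ for all $k>k_0$. Let $\kappa=\min\{\sigma^{-k_0},\sigma-1\}$. We claim that

$$a_k\ge\kappa a_0\sigma^k+k .$$

For $k\le k_0$, this follows from $a_k\ge a_0+k\ln10$. For $k>k_0$, (1.1) gives

$$\sum_{j=0}^{k-d-1}\sigma^j=2\sigma^k-\frac1{\sigma-1}.$$

Induction in (2.13) then yields

$$2a_k\ge a_0+2\kappa a_0\sigma^k-\frac{\kappa a_0}{\sigma-1}+2k\ge2(\kappa a_0\sigma^k+k).$$

This proves the claim, and with it (2.6). □

The index set $T$ enters Theorem 2.1 only through $d$, $M$, $\alpha$, $\hat c$ and $\hat\rho$.

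Even for $d=n$, the order exceeds the order $\sqrt{\tau_n}$ per evaluation obtained in [1]. Indeed, $\theta=\sqrt{\tau_n}<\sqrt2$ satisfies $\theta^n(\theta-1)=((\theta-1)/(\theta+1))^{1/2}<\frac12$.

## 3. The Stabilized Algorithm

Theorem 2.1 requires a good starting point, a small radius and a large penalty. We now remove the need to supply these. Let $\bar x_1,\bar x_2,\dots$ be generated by any *base method*, such as a phase I–phase II method of feasible directions [14]. If the base method stops, its last point is repeated. Put $\rho_\ell=4^{-\ell}$ and $c_\ell=2^\ell$.

**Algorithm 3.1** (Stabilized Least Squares Secant Method)

**Step 0:** Set $i=1$, $\ell_0=1$, and compute $\bar x_1$.

**Step 1** (start a *run*): Set $x=\bar x_i$ and $\ell=\ell_0$.

**Step 2** (*stage* $\ell$): If $\psi(x)>2^{-\ell}$, go to Step 4. Otherwise perform $2^\ell$ iterations of Algorithm 2.1 with $x_0=x$, $\rho=\rho_\ell$ and $c=c_\ell$. Go to Step 4 as soon as the test

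$$\|s_k\|\le\tfrac14\|s_{k-1}\| \tag{3.1}$$

fails for some $k\ge0$. Recall that $\|s_{-1}\|=\rho_\ell$.

**Step 3:** Replace $x$ by the last iterate, increase $\ell$ by one, and go to Step 2.

**Step 4** (*abandon* the run): If $\ell_0<i$, increase $\ell_0$ by one. Otherwise set $\ell_0=1$, increase $i$ by one, and compute $\bar x_i$. Go to Step 1. □

We call a feasible point $x$ a *Fritz John point* if zero lies in the convex hull of $\nabla f(x)$ and the vectors $\nabla_xg(x,t)$ with $g(x,t)=0$.

**Lemma 3.1:** Suppose that Assumption 2 holds at $\hat x$. Then there is an $\ell^*$ such that, for every $\ell\ge\ell^*$:

(a) $c_\ell\ge\hat c$, and (2.5) holds for $\rho=\rho_\ell$, $c=c_\ell$;

(b) a run which enters stage $\ell$ within distance $\rho_\ell/5$ of $\hat x$ is never abandoned.

**Proof:** Part (a) holds because $c_\ell\to\infty$ and $(1+c_\ell)\rho_\ell\to0$. Since $\psi$ is locally Lipschitz, we may also assume that $\psi\le2^{-\ell}$ on $B(\hat x,\rho_\ell)$.

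If $\varepsilon_0\le\rho_\ell/5$, then (2.8) gives $\|s_0\|\le\rho_\ell/4$. For $k\ge1$ it gives $\|s_k\|\le0.11\,\varepsilon_{k-1}\le\|s_{k-1}\|/4$. Thus the stage is completed, and it ends within $\rho_{\ell+1}/5$ of $\hat x$. Part (b) follows by induction. □

**Lemma 3.2:** A run which is never abandoned converges to a Fritz John point $\hat x$. It enters each of its stages $\ell$ within distance $\rho_\ell/2$ of $\hat x$.

**Proof:** By (3.1), the steps of stage $\ell$ have total length at most $\rho_\ell/3$. The total length from that stage onward is at most $4\rho_\ell/9$. This proves convergence and the distance bound. The first test in Step 2 gives $\psi(\hat x)\le0$.

Consider the last iteration $k=2^\ell-1$ of stage $\ell$. By (3.1), Lemma 2.1 applies with $x^*=x_k$. Hence the matrices $H_k(\phi)$ are bounded uniformly in $\phi$ and $\ell$. Since $\|s_k\|\le4^{-2^\ell}\rho_\ell$,

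$$\Psi_k(0)-\Psi_k(s_k)=O(c_\ell\|s_k\|)=o(\rho_\ell). \tag{3.2}$$

Suppose that $\hat x$ is not a Fritz John point. By separation, there are a unit vector $h$ and $\beta>0$ such that $f$ and all active constraints have derivative less than $-2\beta$ at $\hat x$ in the direction $h$. The indices $t$ with $\langle\nabla_xg(\hat x,t),h\rangle<-2\beta$ form an open set. On its compact complement, $g(\hat x,t)$ is bounded above by a negative number. Therefore, for large $\ell$ and all $t\in T$,

$$m_k(f;\rho_\ell h)\le f(x_k)-\beta\rho_\ell,\qquad m_k(g(\cdot,t);\rho_\ell h)\le g(x_k,t)_+ .$$

It follows that $\Psi_k(s_k)\le\Psi_k(\rho_\ell h)\le\Psi_k(0)-\beta\rho_\ell$, which contradicts (3.2). □

**Theorem 3.1:** Exactly one of the following occurs.

(a) Every run is abandoned. The whole base sequence is generated, and none of its accumulation points satisfies Assumption 2.

(b) Some run is never abandoned, and it converges to a Fritz John point $\hat x$. If $\hat x$ satisfies Assumption 2, then either the iterates eventually equal $\hat x$, or the latest iterate $x^{(N)}$ after $N$ evaluations satisfies

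$$\ln\ln\frac1{\|x^{(N)}-\hat x\|}\ge N\ln\sigma_d-O(\ln N). \tag{3.3}$$

**Proof:** Suppose that an accumulation point of the base sequence satisfies Assumption 2. Then some $\bar x_i$ with $i\ge\ell^*$ lies within $\rho_{\ell^*}/5$ of it. By Lemma 3.1, the run from $\bar x_i$ with $\ell_0=\ell^*$ is never abandoned, if it is reached. Together with Lemma 3.2, this proves everything except (3.3).

In case (b), Lemmas 3.1 and 3.2 show that Theorem 2.1 applies to all sufficiently late stages. An iterate equal to $\hat x$ in such a stage remains there, so assume that there is none. Let $A_\ell=\ln(\rho_\ell/\varepsilon_0)\ge\ln2$, where $\varepsilon_0$ is the error on entering stage $\ell$. For large $\ell$, (2.6) gives

$$A_{\ell+1}\ge\kappa\sigma_d^{2^\ell}A_\ell-\ln4\ge\tfrac12\kappa\sigma_d^{2^\ell}A_\ell .$$

Suppose that the run has made $J$ steps in all and is in stage $\ell$. Applying (2.6) once more, its error $\varepsilon$ satisfies $\ln(1/\varepsilon)\ge C(\kappa/2)^\ell\sigma_d^J$, with $C>0$ independent of $J$.

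Each stage uses at most $n+1$ evaluations in addition to one per step. Hence $J\ge N-(n+1)\ell-O(1)$, while $\ell=O(\ln N)$. This proves (3.3). □

In particular, suppose that every Fritz John point satisfies Assumption 2, and that the base sequence accumulates at such a point. Then Algorithm 3.1 converges to a strict local minimizer, with R-order at least $\sigma_d$ per evaluation.

## 4. Optimality of the Order

By a *deterministic method* we mean any rule which uses the answers to its first $k$ evaluations, $k\ge0$, to select an estimate $x_k$ and the next evaluation point. These two points may differ. Memory and computation are unrestricted.

Let $1\le d\le n-1$, and write $x=(\xi,z)\in\mathbb R^d\times\mathbb R^{n-d}$. We use problems of the form

$$\min\Big\{\sum_{i=1}^{n-d}z^i\ \Big|\ F(\xi,t)-z^1\le0\ \ (t\in S),\quad -z^i\le0\ \ (2\le i\le n-d)\Big\}. \tag{4.1}$$

**Theorem 4.1:** Let $R>0$. There is a constant $C=C(d,R)$ such that, for every deterministic method, some problem (4.1) with $S=[0,1]$ has the following properties.

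(a) The derivatives of $F$ of order at most three in $\xi$ and of any order in $t$ are continuous. The Hessian $\nabla_\xi^2F$ lies between $\frac12I$ and $\frac32I$, and is $1$-Lipschitz in $\xi$.

(b) There is a unique solution $\hat x$, and $\|\hat x\|\le R$. It satisfies Assumption 2 with $U=\mathbb R^d\times\{0\}$, $\alpha=\frac14$, $\hat c=2n$ and $\hat\rho=1$. Exactly $n-d$ constraints are active, with independent gradients and unit multipliers.

(c) For all $k\ge0$, we have $\|x_k-\hat x\|\ge\exp(-C\sigma_d^k)$.

For each $K\ge1$, the same statement holds for a fixed set $S\subset[0,1]$ of $(2d+1)^K$ points, with (c) restricted to $k<K$.

**Proof:** We arrange the candidate solutions in a tree. Before each answer, we select one branch and relax the constraints of the others, without changing any earlier answer.

*Scales.* Let $\mu=1/(2\sqrt d)$. Let $\lambda$ be a large constant, depending only on $d$ and $R$. Put $r_k=1$ for $k\le0$, and

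$$r_k^2=e^{-\lambda k^2}\,r_{k-1}^2\,r_{k-d-1},\qquad k\ge1 . \tag{4.2}$$

Then $r_k\le e^{-\lambda k^2/2}r_{k-1}$. For large $\lambda$, therefore,

$$\sum_{j>k}r_j\le\mu r_k/4\quad(k\ge0),\qquad\sum_{j\ge1}r_j\le R . \tag{4.3}$$

The numbers $L_k=\sigma_d^{-k}\ln(1/r_k)$ satisfy

$$L_k=\sigma_d^{-1}L_{k-1}+\tfrac12\sigma_d^{-d-1}L_{k-d-1}+\tfrac12\lambda k^2\sigma_d^{-k}.$$

By (1.1), the first two coefficients sum to one. Hence $L_k\le C_1:=\frac12\lambda\sum_{j\ge1}j^2\sigma_d^{-j}$, that is,

$$r_k\ge\exp(-C_1\sigma_d^k). \tag{4.4}$$

*The tree.* Let $\mathcal A=\{0,\pm e^1,\dots,\pm e^d\}\subset\mathbb R^d$ and $m=2d+1$. We attach a closed interval $I_v$ to each finite word $v$ over $\mathcal A$. The empty word receives $[0,1]$. Divide $I_v$ into $m$ equal parts, and let their middle thirds be the children $I_{va}$, $a\in\mathcal A$. The central child receives the letter $0$.

For each nonempty word $v$, choose a smooth function $\beta_v$ with values in $[0,1]$. It equals one on $I_v$, and is supported in the interior of the part whose middle third is $I_v$. Choose also a smooth function $w_v$ with values in $[0,1]$, equal to one outside $I_v$ and to zero on the children of $I_v$. Both can be taken as rescaled copies of fixed functions. For words of length $k$, their $j$th derivatives are then $O((3m)^{jk})$.

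With $a(v)$ the last letter of $v$ and $|v|$ its length, define

$$\gamma(t)=\sum_{v\ne\emptyset}r_{|v|}\,\beta_v(t)\,a(v).$$

At most one term of each length is nonzero at any $t$. Since $r_k\le e^{-\lambda k^2/2}$, the curve $\gamma$ is smooth. If $t\in I_v$ and $v=a_1\cdots a_k$, then

$$\Big\|\gamma(t)-\sum_{j\le k}r_ja_j\Big\|\le\sum_{j>k}r_j\le\tfrac32r_{k+1}. \tag{4.5}$$

*The answers.* We construct words $v_k=a_1\cdots a_k$, points $p_k=\sum_{j\le k}r_ja_j$, and affine functions $h_k$ on $\mathbb R^d$. We begin with $p_0=0$ and $h_0\equiv1$.

Fix a smooth function $\chi\ge0$ on $\mathbb R^d$, supported in $B(0,1)$ and equal to one on $B(0,\frac12)$. Once $p_k$ and $h_k$ are known, put

$$R_k=\tfrac12\mu r_{k-d},\qquad \tilde h_k=\frac{h_k}{\max\{1,\ |h_k(p_k)|/R_k\}},$$

$$\varphi_{k+1}(\xi)=80\Big(\frac{r_{k+1}}{\mu r_k}\Big)^2\,\tilde h_k(\xi)^2\,\chi\Big(\frac{\xi-p_k}{R_k}\Big). \tag{4.6}$$

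Suppose that $k-1$ evaluations have been answered. Let $\xi_{k-1}$ and $q_k$ be the $\xi$ components of the estimate $x_{k-1}$ and of the $k$th evaluation point. Choose an affine function $h_k$, with gradient of norm one, which vanishes at the points $q_j$ with $\max\{1,k-d+1\}\le j\le k$. This is possible because there are at most $d$ such points.

Some component of $\nabla h_k$, say the $i$th, has modulus at least $2\mu$. Consider the three points $p_{k-1}+r_ka$ with $a\in\{0,\pm e^i\}$. At most one of them has $|h_k|<\mu r_k$. At most one is at distance less than $r_k/2$ from $\xi_{k-1}$. We can therefore choose $a_k$ so that

$$|h_k(p_k)|\ge\mu r_k,\qquad\|p_k-\xi_{k-1}\|\ge r_k/2 . \tag{4.7}$$

Answer the $k$th evaluation using, in place of $F$, the function

$$F_k(\xi,t)=\tfrac12\|\xi-\gamma(t)\|^2-\sum_{j=1}^kw_{v_j}(t)\,\varphi_j(\xi).$$

*Three properties of the perturbations.* The following hold for all $k\ge0$.

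(i) *The function $\varphi_{k+1}$ and its gradient vanish at $q_1,\dots,q_k$.* For $j>k-d$, this holds because $h_k(q_j)=0$. For $j\le k-d$, we have $h_j(q_j)=0$, so (4.7) gives $\|q_j-p_j\|\ge\mu r_j$. By (4.3), $\|q_j-p_k\|\ge\frac34\mu r_j>R_k$. Thus $q_j$ lies outside the support of $\varphi_{k+1}$.

(ii) *We have $\varphi_{k+1}\ge0$ everywhere, and $\varphi_{k+1}\ge5r_{k+1}^2$ on $B(p_k,\mu r_k/4)$.* The cutoff equals one on this ball. Also, $|\tilde h_k(p_k)|=\min\{|h_k(p_k)|,R_k\}\ge\mu r_k/2$ and $\|\nabla\tilde h_k\|\le1$. Hence $|\tilde h_k|\ge\mu r_k/4$ on the ball.

(iii) *The derivatives of $\varphi_{k+1}$ of orders zero to three are bounded by $C_2e^{-\lambda(k+1)^2}$, where $C_2$ depends only on $d$.* On the support, $|\tilde h_k|\le2R_k$. The derivatives of order $j$ are therefore $O(r_{k+1}^2r_k^{-2}R_k^{2-j})$. Since $R_k\le1$, the claim follows from (4.2).

*The limit problem.* Let $F=\lim_kF_k$. By (iii), this series converges uniformly after up to three differentiations in $\xi$ and any number in $t$. For large $\lambda$, (iii) also gives the Hessian bounds, which proves (a). By (i), every answer given is the correct answer for $F$.

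Let $t^*$ be the common point of the intervals $I_{v_k}$. Let $\hat\xi=\lim_kp_k=\gamma(t^*)$ and $\hat x=(\hat\xi,0)$. By (4.3), $\|\hat x\|\le R$. Every $w_{v_k}$ vanishes at $t^*$, so

$$F(\xi,t^*)=V(\xi):=\tfrac12\|\xi-\hat\xi\|^2 .$$

For $t\ne t^*$, let $k$ be the first index with $t\notin I_{v_k}$. Then $w_{v_k}(t)=1$, and (4.5) gives $\|\gamma(t)-\hat\xi\|\le3r_k$. By (4.3) and (ii),

$$F(\hat\xi,t)\le\tfrac92r_k^2-5r_k^2<0 .$$

Thus $\hat x$ is feasible. Its active constraints are the one indexed by $t^*$ and the $n-d-1$ bounds. Their gradients are independent, and their sum is $-\nabla f$.

Since $\psi_+$ dominates the positive part of each of these constraints,

$$\begin{aligned}
\Phi_{2n}(x)&\ge z^1+2(V-z^1)_++\sum_{i\ge2}\big(z^i+2(-z^i)_+\big)\\
&=V+|z^1-V|+\sum_{i\ge2}|z^i|\ \ge\ \max\{V,\|z\|\}.
\end{aligned}$$

For $\|x-\hat x\|\le1$, we also have

$$\|x-\hat x\|^2+\operatorname{dist}(x-\hat x,U)\le2V+2\|z\|\le4\max\{V,\|z\|\}.$$

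These inequalities prove (b). Finally, (4.3) and (4.7) give $\|x_k-\hat x\|\ge r_{k+1}/4$, and (c) follows from (4.4).

*Finite index sets.* Let $S$ consist of the midpoints of the intervals $I_v$ with $|v|=K$. Stop the construction at $F=F_K$, and let $t^*$ be the midpoint of $I_{v_K}$. Because central children carry the letter $0$, we have $\gamma(t^*)=p_K$. Also, $w_{v_j}(t^*)=0$ for all $j\le K$. The preceding argument applies with $\hat\xi=p_K$. □

The upper and lower bounds agree to within an additive constant in the number of evaluations.

**Corollary 4.1:** Let $1\le d\le n-1$. Fix $\alpha=\frac14$, $c=\hat c=2n$ and $\hat\rho=M=1$, and let $\rho$ be the largest radius allowed by (2.5). Consider all problems (2.1), with arbitrary $T$, which satisfy Assumptions 1 and 2 with these constants at a point $\hat x\in B(0,\rho/2)$. The least number of evaluations with which a deterministic method can guarantee an error at most $\varepsilon$ on this class is

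$$\frac{\ln\ln(1/\varepsilon)}{\ln\sigma_d}+O(1)\qquad(\varepsilon\to0),$$

where the bound on the last term depends only on $n$.

**Proof:** By Theorem 2.1, Algorithm 2.1 started at zero has error at most $2^{-\kappa\sigma_d^k}$ after $n+k$ evaluations. Theorem 4.1 with $R=\rho/2$ gives the converse. □

**Corollary 4.2:** If each evaluation also returns all Hessians with respect to $x$, then Theorem 4.1 holds with $3/2$ in place of $\sigma_d$.

**Proof:** Replace (4.2) by $r_k^2=e^{-\lambda k^2}r_{k-1}^3$. Then (4.4) holds with $3/2$ in place of $\sigma_d$. Take $R_k=\mu r_k/2$, and replace (4.6) by

$$\varphi_{k+1}(\xi)=5r_{k+1}^2\,\chi\big((\xi-p_k)/R_k\big).$$

For every $j\le k$ we have $\|q_j-p_k\|\ge\frac34\mu r_j>R_k$. Thus $\varphi_{k+1}$ vanishes in a neighborhood of each earlier evaluation point. Properties (ii) and (iii) still hold, and the rest of the proof is unchanged. □

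For $n=d+1$, problem (4.1) is the strongly convex minimax problem $\min_\xi\max_tF(\xi,t)$. Thus no deterministic method improves the order $3/2$ of [4] on such problems with Lipschitz Hessians.

## Conclusion

Under Assumptions 1 and 2, with $1\le d\le n-1$, the optimal deterministic order per evaluation for distributed constraints is $\sigma_d$. It depends on the number of directions left free at the solution, and not on the number of design variables. Algorithm 3.1 attains it once the secant method takes over, and selects its own radius and penalty.

As in [1], we count only evaluations. Each evaluation supplies all constraints, and the subproblem (2.4) may be nonconvex when the problem is. The lower bound concerns infinite index sets, or estimates uniform over finite ones, so it does not exclude a higher asymptotic order on one fixed finite problem. We have not determined the optimal order for $d=0$ or $d=n$, for data with more smoothness in $x$, or for randomized methods.
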